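# A Square-Root Law for Distributed Learning of Graph Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how long a network needs to reconstruct a signal that is bandlimited on the network itself. Each of the $N$ nodes broadcasts one word of $O(\log N)$ bits per round, using coefficients designed offline. For low-pass signals of bandwidth $k$ on networks of diameter $\mathcal D$, the worst-case number of rounds is $\mathcal D+\min\{k,\sqrt N\}$, up to polylogarithmic factors. If the spectrum occupies $b$ bands, $\sqrt N$ becomes $\sqrt{bN}$, up to a further factor $b^{o(1)}$. The upper bound holds for every graph and every sampling set that permits reconstruction. The spectral gap, the conditioning of the samples and the accuracy enter only through their logarithms. The lower bound holds on unweighted graphs for all protocols, including nonlinear and randomized ones. The same law governs the time needed to approach the centralized Cramér–Rao bound from noisy, randomly sampled data. The main tool is a distributed direct solver for arbitrary sparse linear systems, which may be indefinite or nonsymmetric.

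## I. Introduction

A graph signal is bandlimited if it lies in the span of $k$ prescribed eigenvectors of the graph Laplacian [2]. Sampling theory identifies the sets of nodes that determine such a signal and provides the least-squares reconstruction operator [3], [4]. This operator is in general dense, so the estimate at one node depends on samples taken everywhere.

Di Lorenzo, Banelli, Barbarossa and Sardellitti [1] showed that the signal can be learned without a fusion center, from noisy samples taken at random times. Noiseless distributed tracking had been studied in [5]. In the diffusion strategy of [1], every node estimates all $k$ Fourier coefficients and broadcasts $k$ numbers per iteration. That work leaves a basic question unanswered: how much communication does a network need in order to match a fusion center?

The general methods known to us take a number of rounds linear in $N$ when $k$ is proportional to $N$. Summing the Fourier coefficients over a spanning tree takes $O(\mathcal D+k)$ rounds [13]. Polynomial graph filters [8], [9] and truncated ARMA recursions [10] can need degree $\Omega(N)$ to realize a sharp cutoff, even at diameter two (Remark 4). Deflation helps when only a few eigenvalues are troublesome; see [11] for a recent study. Subspace projection methods [6], [7] require a feasibility condition on the topology. Kar, Püschel and Moura [12] compute almost every linear transform in $N$ rounds on Hamiltonian digraphs, with one state variable per node, and ask which classes of transforms need fewer.

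Sublinear bounds are known for Laplacian linear systems. Forster et al. [14] solve them in $N^{o(1)}(\sqrt N+\mathcal D)$ rounds without preprocessing, and [15] adapts the bound to the topology. These solvers rely on spectral sparsification of Laplacians. They do not cover the indefinite systems that arise at a cutoff inside the spectrum.

*Contributions of the paper:*

1. We show that ideal low-pass filtering and least-squares reconstruction take $O(\mathcal D)+\tilde O(\sqrt N)$ rounds on every graph, whatever the bandwidth, and we extend the bound to $b$ bands (Theorem 1). To our knowledge, no sublinear bound of this generality was known. For low-pass signals with $k\ge N^{1/2+c}$ and $\mathcal D=o(k)$, a complete reconstruction costs asymptotically less than one iteration of [1].
2. We obtain the same bound for applying the inverse of any matrix with the sparsity pattern of the network (Theorem 2).
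3. We give an adaptive strategy whose error follows the centralized Cramér–Rao bound with a delay of the same order (Theorem 3).
4. We prove lower bounds that match in $N$, $\mathcal D$, $k$ and $b$, up to the factors stated in the abstract (Theorem 4).

As in [1] and in graph filter design, quantities that do not depend on the data are computed beforehand. Our offline phase is centralized, and its cost is not counted.

The solver builds on nested dissection [16], well-linked decompositions [17], and hierarchies obtained by decomposing successive separators [18]. Block elimination along such a hierarchy doubles the work at every level, and the routing paths may be long. The main new step is a hierarchy with short paths and, for a fixed number of bands, only $O(\log\log N)$ levels, each costing about $\sqrt N$ rounds. The lower bound adapts the networks and the moving-cut argument of [23], [24], which are known to withstand preprocessing [25].

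Sec. II fixes the model. Sec. III develops the reconstruction protocol, and Sec. IV analyzes learning from streaming data. Sec. V contains the lower bounds, and Sec. VI concludes. A routing lemma is proved in the Appendix.

## II. Graph Signal Processing Tools

Let $\mathbf L$ be the Laplacian of a weighted undirected *processing graph* on $\mathcal V=\{1,\dots,N\}$, $N\ge4$, scaled so that $\|\mathbf L\|\le1$. Norms are Euclidean or spectral. Signals are real; complex signals can be split into real and imaginary parts.

*Assumption 1 (Topology): The communication graph $\mathcal G$ is undirected and connected, has diameter $\mathcal D$, and contains every edge of the processing graph.* ∎

*Assumption 2 (Bands): The frequency set $\mathcal F$ indexes the eigenvalues of $\mathbf L$ in $b$ disjoint intervals $(\omega_s^-,\omega_s^+)\subset[-2,2]$. Each interval contains an eigenvalue, and all endpoints are at distance at least $\gamma\in(0,1]$ from the spectrum.* ∎

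Low-pass signals have $b=1$. Let $k=|\mathcal F|$, and let the columns of $\mathbf U\in\mathbb R^{N\times k}$ be the corresponding orthonormal eigenvectors. Write $\mathbf c_i^T$ for the $i$-th row of $\mathbf U$, and $\mathbf B=\mathbf U\mathbf U^T$ for the ideal filter. Samples are weighted by $\mathbf R=\mathrm{diag}(r_1,\dots,r_N)$, where $0\le r_i\le1$ and $r_i=0$ at nodes that never sample.

*Assumption 3 (Sampling): $\mathbf U^T\mathbf R\mathbf U\succeq\alpha\mathbf I$ for some $\alpha\in(0,1]$.* ∎

The existence of such an $\alpha$ is the necessary and sufficient reconstruction condition of [1]. The least-squares reconstruction operator is

$$\mathbf K=\mathbf U(\mathbf U^T\mathbf R\mathbf U)^{-1}\mathbf U^T\mathbf R. \tag{1}$$

It fixes every bandlimited signal and equals $\mathbf B$ when $\mathbf R=\mathbf I$. Since $\mathbf R^2\preceq\mathbf R$, we have $\mathbf K\mathbf K^T\preceq\mathbf U(\mathbf U^T\mathbf R\mathbf U)^{-1}\mathbf U^T$, and so $\|\mathbf K\|^2\le1/\alpha$.

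In one *round*, each node broadcasts one word of $\lceil\log_2N\rceil$ bits and hears the words of its neighbors. Local computation is free. A protocol *applies $\mathbf M$ to accuracy $\varepsilon\in(0,1)$* if, whenever each node $i$ receives an input $z_i\in[-1,1]$, the nodes produce outputs $x_i$ with $\|\mathbf x-\mathbf M\mathbf z\|\le\varepsilon$. Put

$$\Lambda=\log_2\frac{N}{\alpha\gamma\varepsilon},\qquad \eta(b)=2^{4\sqrt{\log_2b}}=b^{o(1)}.$$

The notation $\tilde O$ hides a fixed power of $\Lambda$. In intermediate estimates we count *scalar rounds*, in which a message is one real number.

We use one standard primitive [13]. If every node holds one term of each of $s$ sums, written with $p$ words in fixed point, then all nodes can learn these *global sums* in $O(\mathcal D+sp)$ rounds. The additions are pipelined up a breadth-first tree, least significant word first, and the results are pipelined down.

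## III. Distributed Reconstruction of Graph Signals

*Theorem 1 (Square-root law):* Under Assumptions 1–3, there is a deterministic protocol that applies $\mathbf K$ to accuracy $\varepsilon$ in

$$T=O(\mathcal D)+\tilde O\Big(\min\big\{k,\ \eta(b)\sqrt{bN}\big\}\Big) \tag{2}$$

rounds.

We deduce this from a more general statement. Assign $q$ coordinates to every node. A matrix $\mathbf A\in\mathbb R^{qN\times qN}$ is *local* if its $(i,j)$ block vanishes whenever $i$ and $j$ are distinct and nonadjacent in $\mathcal G$. Multiplication by a local matrix takes $q$ scalar rounds.

A *local system of order $q$ and bound $\chi\ge1$* consists of an invertible local matrix $\mathbf A$ and matrices $\mathbf E\in\mathbb R^{qN\times N}$ and $\mathbf C\in\mathbb R^{N\times qN}$ that are block diagonal over the nodes, with

$$\|\mathbf A\|,\ \|\mathbf A^{-1}\|,\ \|\mathbf C\|,\ \|\mathbf E\|\le\chi .$$

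*Theorem 2 (Distributed direct solver):* For every local system, $\mathbf C\mathbf A^{-1}\mathbf E$ can be applied to accuracy $\varepsilon$ in

$$O(\mathcal D)+\eta(q)\sqrt{qN}\,\log^{O(1)}(N\chi/\varepsilon)$$

rounds.

No symmetry or definiteness is assumed. In particular, Theorem 2 covers resolvents of the shift operator of a directed processing graph.

### A. Reconstruction as a Local System

*Lemma 1:* Under Assumptions 1–3, there is a local system of order $q=O(b\Lambda^2)$ and bound $2^{O(\Lambda)}$ such that $\|\mathbf C\mathbf A^{-1}\mathbf E-\mathbf K\|\le\varepsilon/(2\sqrt N)$.

*Proof.* We first approximate the sign function by sinc quadrature [19]. Set

$$\delta=\frac{\varepsilon\alpha^2}{16b\sqrt N},\qquad a=\frac1{\ln(10/\delta)},\qquad H=\ln\frac{18}{\gamma\delta},\qquad t_l=e^{la}.$$

For $x\ne0$, define

$$g(x)=\frac{2a}{\pi}\sum_{|l|a\le H}\frac{t_lx}{t_l^2+x^2}
=\mathrm{sign}(x)\,\frac a\pi\sum_{|l|a\le H}\mathrm{sech}(la-\ln|x|).$$

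The Fourier transform of $\mathrm{sech}$ is $\pi\,\mathrm{sech}(\pi\xi/2)$. By Poisson summation, the sum over all integers $l$, multiplied by $a/\pi$, differs from $1$ by at most

$$2\sum_{j\ge1}\mathrm{sech}(\pi^2j/a)\le5e^{-\pi^2/a}\le\delta/2 .$$

For $\gamma\le|x|\le3$, the bound $\mathrm{sech}\,u\le2e^{-|u|}$ shows that the omitted terms contribute at most $(9/\gamma)e^{-H}=\delta/2$. Thus $|g(x)-\mathrm{sign}(x)|\le\delta$ on this range. Consequently,

$$\tilde{\mathbf B}=\frac12\sum_{s=1}^b\big[g(\mathbf L-\omega_s^-\mathbf I)-g(\mathbf L-\omega_s^+\mathbf I)\big]$$

satisfies $\|\tilde{\mathbf B}-\mathbf B\|\le b\delta$.

The matrix $\tilde{\mathbf B}$ is a linear combination of $O(b\Lambda^2)$ terms $\mathbf Y(t^2\mathbf I+\mathbf Y^2)^{-1}$, with $\mathbf Y=\mathbf L-\omega\mathbf I$ and $e^{-H}\le t\le e^H$. Each term is the upper right block of the inverse of

$$\begin{pmatrix}t\mathbf I&-\mathbf Y\\ \mathbf Y&t\mathbf I\end{pmatrix}.$$

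This matrix is local by Assumption 1, and its inverse has norm at most $1/t$. Taking the direct sum gives a local system with $\tilde{\mathbf B}=\mathbf C\mathbf A_0^{-1}\mathbf E_0$, of order $O(b\Lambda^2)$ and bound $2^{O(\Lambda)}$.

We now incorporate the sampling. Let $\mathbf Q=\mathbf I-\mathbf R$. From (1),

$$\mathbf K=\mathbf B\mathbf Q\mathbf K+\mathbf B\mathbf R. \tag{3}$$

Moreover, $\|\mathbf B\mathbf Q\|^2\le\|\mathbf B\mathbf Q\mathbf B\|\le1-\alpha$. As $b\delta\le\alpha/4$, we get $\|\tilde{\mathbf B}\mathbf Q\|\le1-\alpha/4$.

Put $\mathbf A=\mathbf A_0-\mathbf E_0\mathbf Q\mathbf C$ and $\mathbf E=\mathbf E_0\mathbf R$. Only diagonal blocks have changed, so $\mathbf A$ is local. The Woodbury identity gives

$$\mathbf A^{-1}=\mathbf A_0^{-1}+\mathbf A_0^{-1}\mathbf E_0\mathbf Q(\mathbf I-\tilde{\mathbf B}\mathbf Q)^{-1}\mathbf C\mathbf A_0^{-1}.$$

Hence the new system also has bound $2^{O(\Lambda)}$, and

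$$\tilde{\mathbf K}:=\mathbf C\mathbf A^{-1}\mathbf E=(\mathbf I-\tilde{\mathbf B}\mathbf Q)^{-1}\tilde{\mathbf B}\mathbf R .$$

By (3),

$$(\mathbf I-\tilde{\mathbf B}\mathbf Q)(\tilde{\mathbf K}-\mathbf K)=(\tilde{\mathbf B}-\mathbf B)(\mathbf R+\mathbf Q\mathbf K).$$

Therefore $\|\tilde{\mathbf K}-\mathbf K\|\le8b\delta/\alpha^2=\varepsilon/(2\sqrt N)$. ∎

*Proof of Theorem 1, given Theorem 2.* The vector $\mathbf U^T\mathbf R\mathbf z=\sum_ir_iz_i\mathbf c_i$ consists of $k$ global sums. Knowing them to $O(\Lambda)$ bits, each node can evaluate its entry of $\mathbf K\mathbf z$. This takes $O(\mathcal D+k\Lambda)$ rounds.

For the other bound, apply Theorem 2 with accuracy $\varepsilon/2$ to the system of Lemma 1. Since $\sqrt{u+v}\le\sqrt u+\sqrt v$, we have $\eta(q)=O(\Lambda)\,\eta(b)$. ∎

### B. Separators and Cells

Given $X,Z\subseteq\mathcal V$, the *cells* of $(X,Z)$ are the nonempty intersections of $X$ with the connected components of $\mathcal G-Z$. A *traffic pattern of load $\rho\ge1$* is a fixed list of scalar packets. Each packet has its source and destination in the same cell, and each node sends at most $\rho$ packets and receives at most $\rho$ packets.

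*Lemma 2 (Separator):* Let $|X|\le m$, with $1\le m\le N$, and let $\theta\ge1$. There is a set $Z\subseteq\mathcal V$ with $|Z|\le m/\theta$ such that every traffic pattern of load $\rho$ on the cells of $(X,Z)$ can be delivered in

$$O\big((\rho\theta+\theta^2N/m)\log^3(N\rho\theta)\big) \tag{4}$$

scalar rounds.

The proof is in the Appendix. The next lemma is the usual two-dimensional matrix–vector product [20], carried out inside each cell.

*Lemma 3 (Products in cells):* In the setting of Lemma 2, let $q\le N$. Suppose that each cell must apply a fixed matrix with at most $N$ rows and $N$ columns, where each node holds at most $q$ inputs and requires at most $q$ outputs. All cells can do so using four traffic patterns of load

$$O\big(\min\{q\sqrt m,\sqrt{qN}\}\big). \tag{5}$$

*Proof.* Consider a cell with $f\le m$ nodes. Its matrix has at most $s=\min\{qf,N\}$ rows and columns. Let $g=\lfloor\sqrt f\rfloor$. Cut the matrix into $g\times g$ tiles of side at most $\lceil s/g\rceil$, and assign the tiles to distinct nodes. The four patterns are as follows.

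1. Spread the inputs evenly, with at most $\lceil s/f\rceil\le q$ per node.
2. Send each input to the $g$ tiles that use it.
3. Send the $g$ partial sums of each output to a collector, with at most $\lceil s/f\rceil$ outputs per collector.
4. Send the completed outputs to their destinations.

The first and last patterns have load at most $q$. The other two have load $O(s/\sqrt f+\sqrt f)$. We have $s/\sqrt f=\min\{q\sqrt f,N/\sqrt f\}\le\min\{q\sqrt m,\sqrt{qN}\}$, and both $q$ and $\sqrt f$ obey the same bound. ∎

### C. The Multilevel Strategy

*Proof of Theorem 2.*

*Step 1: Making all principal submatrices invertible.* Let $\delta=\varepsilon/(4\chi^4\sqrt N)$, and replace the system $\mathbf A\mathbf v=\mathbf E\mathbf z$ by

$$\begin{pmatrix}\delta\mathbf I&\mathbf A\\-\mathbf A^T&\delta\mathbf I\end{pmatrix}\begin{pmatrix}\mathbf u\\ \mathbf v\end{pmatrix}=\begin{pmatrix}\mathbf E\mathbf z\\ \mathbf 0\end{pmatrix},$$

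with output $\mathbf C\mathbf v$. Without the diagonal terms, the output is exact and the inverse has norm at most $\chi$. Adding them changes the inverse by at most $2\delta\chi^2$, and hence the output by at most $\varepsilon/2$.

The new matrix is local and has symmetric part $\delta\mathbf I$. Thus each of its principal submatrices has an inverse of norm at most $1/\delta$. From now on, $\mathbf A,\mathbf C,\mathbf E,q$ refer to this doubled system.

If $q>N$, we compute the $N$ outputs as global sums, which meets the claimed bound. Assume therefore that $q\le N$, and put

$$\tau=\sqrt{qN},\qquad m_*=\sqrt{N/q},\qquad\theta=2^{1+\sqrt{\log_2q}}.$$

Note that $qm_*=N/m_*=\tau$.

*Step 2: The hierarchy.* Start with $X_0=\mathcal V$ and $m_0=N$. While $m_j>m_*$, set

$$\theta_j=\theta\max\Big\{1,\ \min\Big\{\frac{m_*}{\sqrt{m_j}},\sqrt{\frac{m_j}{m_*}}\Big\}\Big\},\qquad m_{j+1}=\frac{m_j}{\theta_j}, \tag{6}$$

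and let $X_{j+1}$ be the separator given by Lemma 2 for $(X_j,m_j,\theta_j)$. Then $|X_j|\le m_j$ for all $j$. Let $h$ be the first index with $m_h\le m_*$. We count the levels in three ranges.

- While $m_j>m_*^2=N/q$, each level divides $m_j$ by $\theta$. There are at most $1+\sqrt{\log_2q}$ such levels.
- While $m_*^{3/2}<m_j\le m_*^2$, the ratio $u_j=m_*^2/m_j\ge1$ satisfies $u_{j+1}\ge2u_j^{3/2}$. There are $O(\log\log N)$ such levels.
- While $m_*<m_j\le m_*^{3/2}$, the ratio $v_j=m_j/m_*$ satisfies $v_{j+1}\le\sqrt{v_j}/2$. There are again $O(\log\log N)$ such levels.

It follows that

$$2^h\le2^{\sqrt{\log_2q}}\log^{O(1)}N. \tag{7}$$

*Step 3: Block elimination.* The sets $X_j$ need not be nested. Define

$$V_j=\mathcal V\setminus(X_{j+1}\cup\dots\cup X_h),\qquad Y_j=V_j\setminus V_{j-1}\subseteq X_j,$$

so that $\emptyset=V_{-1}\subseteq V_0\subseteq\dots\subseteq V_h=\mathcal V$. Let $\mathbf H_j$ be the inverse of the principal submatrix of $\mathbf A$ on $V_j$, and let $\mathbf S_j$ be the $(Y_j,Y_j)$ block of $\mathbf H_j$. Extend both by zeros. The block inversion formula reads

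$$\mathbf H_j=\mathbf H_{j-1}+(\mathbf I-\mathbf H_{j-1}\mathbf A)\,\mathbf S_j\,(\mathbf I-\mathbf A\mathbf H_{j-1}). \tag{8}$$

By induction, the procedure $\mathrm{Solve}_j$ of Table 1 applies $\mathbf H_j$. In particular, $\mathrm{Solve}_h$ applies $\mathbf A^{-1}$.

> **Table 1: Multilevel solver**
>
> **Data:** $z_i$ at node $i$. Set $\mathrm{Solve}_{-1}(\mathbf r)=\mathbf 0$.
>
> **Procedure** $\mathrm{Solve}_j(\mathbf r)$, for $0\le j\le h$:
>
> 1. $\mathbf u=\mathrm{Solve}_{j-1}(\mathbf r)$ (interior step)
> 2. $\mathbf v=\mathbf S_j(\mathbf r-\mathbf A\mathbf u)$ (separator step)
> 3. return $\mathbf v+\mathrm{Solve}_{j-1}(\mathbf r-\mathbf A\mathbf v)$ (correction step)
>
> **Output:** $\mathbf C\,\mathrm{Solve}_h(\mathbf E\mathbf z)$.

Since $\mathbf A$ is local, $\mathbf H_j$ is block diagonal over the components of $\mathcal G[V_j]$. For $j<h$, each of these components lies in a component of $\mathcal G-X_{j+1}$. Hence $\mathbf S_j$ is block diagonal over the cells of $(X_j,X_{j+1})$.

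When unrolled, Table 1 is a linear straight-line program with $O(2^h)$ vector operations. The matrix $\mathbf S_h$ occurs exactly once.

*Step 4: Reducing the blocks.* A block of $\mathbf S_j$ may have up to $qN$ rows and columns, whereas Lemma 3 allows only $N$. We exploit the fact that the whole program has only $N$ inputs and $N$ outputs.

Every matrix $\boldsymbol\Phi$ with $N$ columns satisfies $\boldsymbol\Phi=\boldsymbol\Pi\boldsymbol\Phi$ for some square matrix $\boldsymbol\Pi$ with at most $N$ nonzero columns and entries in $[-1,1]$. Indeed, choose among the rows of $\boldsymbol\Phi$ a basis of maximum volume for its row space, and express all rows in this basis by Cramer's rule [21].

Process the occurrences of the matrices $\mathbf S_j$, $j<h$, from last to first. Let $\mathbf W$ be the block of one cell in the current occurrence. The remainder of the current program is linear, so the output $\mathbf o$ of this block contributes $\boldsymbol\Psi\mathbf o$ to the final result, for some $\boldsymbol\Psi$ with $N$ rows. By the transposed form of the preceding fact, $\boldsymbol\Psi=\boldsymbol\Psi\boldsymbol\Pi'$, where $\boldsymbol\Pi'$ has at most $N$ nonzero rows. Replacing $\mathbf W$ by $\boldsymbol\Pi'\mathbf W$ leaves the final result unchanged.

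After all these replacements, the input of each block has the form $\boldsymbol\Phi\mathbf z$. Replace the block by $\boldsymbol\Pi'\mathbf W\boldsymbol\Pi$, where $\boldsymbol\Pi\boldsymbol\Phi=\boldsymbol\Phi$. This changes no value in the program.

Every block still acts within its cell and now has at most $N$ nonzero rows and columns. All coefficients are bounded by $(N\chi/\varepsilon)^{O(1)}$.

*Step 5: Counting scalar rounds.* By Lemmas 2 and 3, one occurrence at level $j<h$ costs, up to a factor $O(\log^3N)$,

$$\theta_j\,\tau\min\Big\{\frac{\sqrt{m_j}}{m_*},1\Big\}+\theta_j^2\frac N{m_j}.$$

By (6), $\theta_j\le\theta\max\{1,m_*/\sqrt{m_j}\}$, so the first term is at most $\theta\tau$. Also $\theta_j^2\le\theta^2m_j/m_*$, so the second is at most $\theta^2\tau$. A multiplication by $\mathbf A$ costs $q\le\tau$.

Thus everything except $\mathbf S_h$ takes $O(2^h\theta^2\tau\log^3N)$ scalar rounds. The single application of $\mathbf S_h$ consists of at most $q|X_h|\le\tau$ global sums.

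*Step 6: Finite precision.* Let $\Gamma=(N\chi/\varepsilon)^{O(1)}$ bound all coefficients and dimensions. The program has $O(2^h)$ operations, so every intermediate value, including each partial sum, has magnitude at most $\Gamma^{O(2^h)}$. An error in any of these values is amplified by at most $\Gamma^{O(2^h)}$. Fixed-point numbers with $p=O(2^h\log\Gamma)$ bits therefore keep the total rounding error below $\varepsilon/2$.

The number of rounds is $O(\mathcal D+p\,2^h\theta^2\tau\log^3N)$. By (7), this is the claimed bound. ∎

*Remark 1:* Routes and schedules are fixed offline, so packets carry no headers. For a fixed number of bands, each node stores $\tilde O(N)$ coefficients. If also $\mathcal D=\Omega(\sqrt N)$, as on a two-dimensional grid, then (2) is $\tilde O(\mathcal D)$ for every bandwidth. Reconstruction then takes little longer than sending one word across the network. ∎

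## IV. Mean-Square Performance Analysis

We return to the observation model of [1], with one sampling opportunity per round:

$$y_i[n]=d_i[n]\,(x_i^o+v_i[n]).$$

*Assumption 4 (Observations): The signal $\mathbf x^o$ is $\mathcal F$-bandlimited, with $|x_i^o|\le1$. The $d_i[n]$ are Bernoulli with mean $p_i$, the $v_i[n]$ are zero-mean Gaussian with variance $\sigma_i^2\in(0,1]$, and all these variables are independent.* ∎

Let $\overline{\mathcal S}=\{i:p_i>0\}$ be the expected sampling set, and let $p_{\min}=\min_{i\in\overline{\mathcal S}}p_i$. The Fisher information per round is

$$\mathbf J=\sum_i\frac{p_i}{\sigma_i^2}\,\mathbf c_i\mathbf c_i^T .$$

By the Cramér–Rao bound, any unbiased estimator with access to all data from $n$ rounds has mean-square deviation (MSD) at least $\mathrm{Tr}(\mathbf J^{-1})/n$.

Choose $r_i$ proportional to $p_i/\sigma_i^2$, with $\max_ir_i=1$, and put $M=7\sqrt{N/\alpha}/\varepsilon$. Let $T$ be the duration of the protocol of Theorem 1 at accuracy $\varepsilon/(2M)$. This $T$ still satisfies (2).

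> **Table 2: Adaptive learning strategy**
>
> 1. Each node maintains the mean $z_i$ of the samples it has taken, with $z_i=0$ until the first one (adaptation step).
> 2. Every $T$ rounds, the nodes clip copies of their means to $[-M,M]$, divide them by $M$, and start the protocol of Theorem 1 (cooperation step).
> 3. The estimate $x_i[n]$ is $M$ times the latest completed output at node $i$ (reconstruction step).

*Theorem 3 (Learning curve):* Under Assumptions 1–4, if $\nu=n-2T\ge2\Lambda/p_{\min}$, then

$$\big(\mathbb E\|\mathbf x[n]-\mathbf x^o\|^2\big)^{1/2}\le\Big[\Big(1+\frac3{\nu p_{\min}}\Big)\frac{\mathrm{Tr}(\mathbf J^{-1})}{\nu}\Big]^{1/2}+2\varepsilon. \tag{9}$$

*Proof.* The estimate at time $n$ uses the means $\mathbf z$ from a deterministic time $n'\ge\nu$. Let $N_i\sim\mathrm{Bin}(n',p_i)$ count the samples at node $i$. For integers $s\ge1$,

$$\frac1s\le\frac1{s+1}+\frac3{(s+1)(s+2)}.$$

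Taking binomial expectations gives, for $i\in\overline{\mathcal S}$,

$$\mathbb E\big[N_i^{-1};\,N_i>0\big]\le\frac1{\nu p_i}+\frac3{(\nu p_i)^2}.$$

We have $\mathbf K\mathbf x^o=\mathbf x^o$, and the $i$-th column of $\mathbf K$ is $\mathbf k_i=(p_i/\sigma_i^2)\mathbf U\mathbf J^{-1}\mathbf c_i$. Given the sampling pattern, the errors $z_i-x_i^o$ with $N_i>0$ are independent and centered, with variances $\sigma_i^2/N_i$. The remaining errors equal $-x_i^o$. Hence

$$\mathbb E\|\mathbf K\mathbf z-\mathbf x^o\|^2\le\frac1\nu\Big(1+\frac3{\nu p_{\min}}\Big)\sum_{i\in\overline{\mathcal S}}\frac{\sigma_i^2}{p_i}\|\mathbf k_i\|^2+\frac N\alpha e^{-\nu p_{\min}}.$$

The sum equals $\mathrm{Tr}(\mathbf J^{-1})$, and the last term is at most $\varepsilon^2$.

Since $\mathbb Ez_i^4\le10$, clipping changes $z_i$ by at most $10/M^2$ in mean square. It therefore changes $\mathbf K\mathbf z$ by at most $\sqrt{10N/\alpha}/M\le\varepsilon/2$ in root mean square. The protocol adds at most $\varepsilon/2$, and the triangle inequality gives (9). ∎

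Thus, once $n\gg T+\Lambda/p_{\min}$, the network attains the centralized bound with leading constant one, down to the chosen accuracy floor.

*Remark 2:* For tracking, the means can be replaced by exponentially weighted averages. The network then reproduces the corresponding centralized estimate with a delay below $2T$. If the sampling probabilities are unknown or change over time, one can take $\mathbf R=\mathbf I$ and run the centralized LMS recursion of [22]. Each of its iterations needs one application of $\mathbf B$, and the offline design does not depend on the sampling. ∎

## V. Lower Bounds

The next result allows nonlinear and randomized protocols, complete knowledge of the graph at every node, and a different message on each link.

*Theorem 4 (Lower bound):* Let $1\le b\le k\le N$, and suppose that $\tau_0=\min\{k,\sqrt{bN}\}\ge80$. There is an unweighted graph, used for both processing and communication, together with a frequency set and a static sampling set, such that:

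- the graph has at most $N$ nodes and diameter at most $2\log_2N$;
- there are at most $k$ frequencies, in at most $b$ bands, forming a low-pass set if $b=1$;
- $\alpha,\gamma\ge N^{-4}$.

On this instance, for every protocol that uses $w$-bit messages and runs for

$$T\le\frac{\tau_0}{320\,w\log_2N}$$

rounds, some bandlimited signal of unit norm gives MSD at least $1/8$. This holds with or without observation noise.

*Proof.* Let $\ell\ge4$ be the power of two in $(\tau_0/40,\tau_0/20]$. Put $b'=\min\{b,\ell/4\}$ and $r=\lfloor\ell/b'\rfloor$. Then $r\ge4$ and $\ell/2\le rb'\le\ell$.

*The graph.* Take $2r+1$ paths, called rows $0,\dots,2r$, each with one node in each of the columns $1,\dots,\ell$. Add a complete binary tree with $\ell$ leaves, and join its $j$-th leaf to all nodes of column $j$. The number of nodes is at most $3r\ell\le\max\{3\ell^2/b,12\ell\}\le N$. The diameter is at most $2\log_2\ell+2\le2\log_2N$.

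*The bands.* Consider the signals that vanish on the tree and sum to zero in each column. They form an invariant subspace, on which the unscaled Laplacian acts in each row as the path Laplacian plus the identity. Its eigenvalues and unit row profiles are

$$\mu_f=3-2\cos\frac{\pi f}\ell,\qquad\phi_f(j)\propto\cos\frac{\pi f(j-1/2)}\ell,\qquad0\le f<\ell .$$

Each has multiplicity $2r$ in this subspace, and consecutive $\mu_f$ differ by at least $4/\ell^2$. The orthogonal complement consists of the signals with identical rows and has dimension $3\ell-1$.

Place one band around $\mu_{4g}$ for each $g=0,\dots,b'-1$. An interval of length $\ell^{-2}$ on either side of $\mu_{4g}$ is cut by eigenvalues into at most $3\ell$ pieces. Use the midpoint of the longest piece as the band edge. Finally, move the lower edge of the first band to $-1$.

There are at most $2rb'+3\ell\le5\ell\le k$ frequencies. After dividing the Laplacian by $N$, we have $\gamma\ge1/(6\ell^3N)\ge N^{-4}$.

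*The samples.* Sample the tree, row $0$, and the first quarter $Q$ of every other row. On $Q$, the chosen profiles $\phi_{4g}$ are distinct cosine basis vectors of length $\ell/4$, and each later quarter mirrors the preceding one. Their restrictions to any quarter are therefore orthogonal, with squared norm $1/4$.

If $\mathbf x$ is bandlimited with rows $\mathbf x_a$, then $\mathbf x_a-\mathbf x_0$ lies in the span of these profiles. Thus

$$\|\mathbf x_a\|^2\le2\|\mathbf x_0\|^2+8\|(\mathbf x_a-\mathbf x_0)|_Q\|^2\le18\|\mathbf x_0\|^2+16\|\mathbf x_a|_Q\|^2 .$$

Summing over rows gives $\alpha\ge1/(18N)\ge N^{-4}$.

*The signals.* Draw independent uniform signs $s_{ag}$, for $1\le a\le r$ and $0\le g<b'$. Let row $2a-1$ carry $(2rb')^{-1/2}\sum_gs_{ag}\phi_{4g}$, and let row $2a$ carry its negative. Put zero elsewhere. This signal is bandlimited and has unit norm. Its restriction to the last quarter of the columns is $\sum s_{ag}\mathbf e_{ag}$, with orthogonal vectors $\mathbf e_{ag}$ of squared norm $1/(4rb')$.

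*The moving cut.* Define the position of a row node to be its column, and that of a tree node to be the index of its leftmost descendant leaf. Only tree edges join positions that differ by more than one. A given threshold is crossed by at most one tree edge per level, and so by at most $\log_2\ell$ tree edges.

Condition on the noise and on the randomness of the protocol, which are independent of the signs. Let $W_t$ be the set of nodes with position greater than $\ell/4+t$. No observation made in $W_0$ depends on the signs. The states in $W_t$ after round $t$ are determined by the states in $W_{t-1}$ after round $t-1$ and by the messages entering $W_t$ from outside $W_{t-1}$. These messages advance by at least two positions, so there are at most $\log_2\ell$ of them.

Since $T\le\ell/2$, the set $W_T$ contains the last quarter. The outputs there are thus a function of a transcript $\Xi$ of at most $Tw\log_2\ell\le\ell/8\le rb'/4$ bits. Independence of the signs gives $\sum I(s_{ag};\Xi)\le rb'/4$ bits. By Pinsker's inequality,

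$$\sum_{a,g}\mathbb E\big[\mathbb E(s_{ag}\mid\Xi)^2\big]\le2\ln2\cdot\frac{rb'}4\le\frac{rb'}2 .$$

The expected conditional variances of the signs therefore sum to at least $rb'/2$. By orthogonality, the expected squared error on the last quarter is at least $1/8$. After averaging over the noise and the protocol's randomness, some fixed choice of signs has MSD at least $1/8$. ∎

*Corollary 1 (Worst-case complexity):* Let $1\le b\le k\le N$ and $2\log_2N\le\mathcal D<N$. Consider all instances of Assumptions 1–3 with at most $N$ nodes, diameter at most $\mathcal D$, at most $k$ frequencies in at most $b$ bands, and $\alpha,\gamma\ge N^{-4}$. For $N^{-4}\le\varepsilon\le1/3$, the optimal worst-case number of rounds $T^*$ for applying $\mathbf K$ satisfies

$$\Omega\Big(\mathcal D+\frac{\min\{k,\sqrt{bN}\}}{\log^2N}\Big)\le T^*\le O(\mathcal D)+\eta(b)\min\{k,\sqrt{bN}\}\log^{O(1)}N .$$

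*Proof.* In view of Theorems 1 and 4, only the bound $\Omega(\mathcal D)$ remains; it also covers the case $\tau_0<80$. Take a path with $\mathcal D+1$ nodes, sample one endpoint, and use a constant unit-norm signal with a random sign. Before round $\mathcal D/2$, at least half the nodes have no information about the sign, so the MSD is at least $1/2$. ∎

Theorem 4 also shows that the delay in Theorem 3 is unavoidable. On its instance, with $\sigma_i=1/(100N)$, a fusion center has MSD below $1/500$ after one observation per sampling node. Every distributed estimator has worst-case MSD at least $1/8$ for $\Omega(\tau_0/\log^2N)$ rounds.

*Remark 3:* The square-root law requires a relation between the two graphs, such as Assumption 1. Let the communication graph be two cliques of $k$ nodes joined by one link, and let the processing graph be a perfect matching between them. Take the null space of $\mathbf L$ as the signal space, and sample one clique. Then $\Omega(k)$ bits must cross that link, although $N=2k$ and $\mathcal D=3$. ∎

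*Remark 4:* Polynomial filters cannot attain (2). A wheel with $m$ rim nodes has diameter two, and its Laplacian has the eigenvalues $3-2\cos(2\pi f/m)$, $1\le f<m$. Place a low-pass cutoff just above the eigenvalue with $f=\lfloor m/4\rfloor$. Suppose that a polynomial $P$ of degree $T\le m/(4\pi)$ satisfies $\|P(\mathbf L)-\mathbf B\|\le1/3$, and let $g(\vartheta)=P(3-2\cos\vartheta)$.

Bernstein's inequality gives $\|g\|_\infty\le4/3+(2\pi T/m)\|g\|_\infty$, so $\|g\|_\infty\le8/3$. Across the cutoff, $g$ changes by at least $1/3$ over a distance $2\pi/m$. A second application gives $T\ge m/(16\pi)$. Theorem 1 applies the same filter in $\tilde O(\sqrt m)$ rounds. ∎

## VI. Conclusions

A network can reconstruct and learn its own low-pass signals in about $\mathcal D+\min\{k,\sqrt N\}$ rounds, and no protocol does substantially better in the worst case. Beyond $k=\sqrt N$, additional bandwidth is essentially free. The cost then depends on the number of separate bands, through $\sqrt{bN}$. The reason is that reconstruction reduces to a sparse linear system on the network, and every such system admits a shallow elimination hierarchy with fast routing.

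The results are asymptotic. The logarithmic factors have not been optimized, and we make no claim of practical speed on small networks. It remains open whether the factor $\eta(b)$ can be removed, what the optimal time is on each individual network, and how quickly the offline design can be carried out by the nodes themselves.

## Appendix: Proof of Lemma 2

We use the approximate max-flow/min-vertex-cut theorem of Feige, Hajiaghayi and Lee [26], specialized to uniform demands on a set of terminals.

*There is an absolute constant $c_0\ge1$ with the following property. Let $Y$ be a set of $f\ge2$ vertices in a connected graph, and let $\kappa>0$. Then at least one of the following holds.*

*(a) One can simultaneously route $1/f$ units of flow between every ordered pair of distinct vertices of $Y$, with at most $\kappa$ units using any vertex.*

*(b) The vertices can be partitioned into $P_1,Z',P_2$, with $Z'\ne\emptyset$ and no edge between $P_1$ and $P_2$, so that*

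$$|Z'|\le\frac{c_0\log_2f}{\kappa}\min_{a=1,2}|Y\cap(P_a\cup Z')| .$$

*Removing sparse cuts.* This step follows [17]. Call the nodes of $X$ terminals, and set $\kappa=4c_0\theta\log_2^2N$ and $\beta=1/(4\theta\log_2N)$. As long as some component of the remaining graph has at least two terminals and fails (a), delete a set $Z'$ given by (b).

For $a=1,2$ we have $|Z'|\le\beta(|Y\cap P_a|+|Z'|)$. Since $\beta\le1/2$,

$$|Z'|\le2\beta\min_a|Y\cap P_a| .$$

Charge $2\beta$ to each terminal on the side with fewer terminals. Whenever a terminal is charged, the number of terminals in its component at least halves. Hence at most $2\beta m\log_2N=m/(2\theta)$ vertices are deleted in total.

*Removing slow terminals.* Consider a remaining component, with terminal set $Y$. Its flow defines a random path $P_{uv}$ for each pair $u,v\in Y$, where $P_{uu}$ is empty. For every vertex $x$ of the component,

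$$\frac1{|Y|}\sum_{u,v\in Y}\Pr(x\in P_{uv})\le\kappa. \tag{10}$$

Let $\lambda(u)=|Y|^{-1}\sum_{v\in Y}\mathbb E|P_{uv}|$, where $|P_{uv}|$ counts vertices. The components are disjoint, so summing (10) over all vertices gives $\sum_u\lambda(u)\le\kappa N$.

Call $u$ *slow* if $\lambda(u)>d:=2\theta\kappa N/m$. There are at most $m/(2\theta)$ slow terminals. Let $Z$ consist of these terminals and the vertices deleted earlier. Then $|Z|\le m/\theta$, and every cell of $(X,Z)$ consists of non-slow terminals from a single set $Y$. Slow terminals may still relay packets.

*Choosing routes.* For a packet from $u$ to $u'$, choose a uniform intermediate terminal $v\in Y$, as in [27]. Follow $P_{uv}$ and then the reverse of $P_{u'v}$. The expected length is at most $2d$. Condition on the length being at most $4d$, an event of probability at least $1/2$, and erase any loops. Make these choices independently for all packets.

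Each terminal is an endpoint of at most $2\rho$ packets, and the conditioning at most doubles any probability. By (10), the expected number of routes using a given vertex is at most $4\rho\kappa$. By the Chernoff bound and a union bound, there is a choice of routes in which every vertex is used at most $c=O(\rho\kappa)$ times.

*Scheduling.* We use random delays, as in [28]. Give each packet an independent uniform starting phase in $\{1,\dots,c\}$, after which it advances one hop per phase. The number of packets that a given node forwards in a given phase is a sum of independent indicators, with mean at most one. There are at most $N(c+N)$ relevant pairs of a node and a phase. Hence, for some choice of delays, all these numbers are $O(\log(Nc))$.

Each phase can then be completed in $O(\log(Nc))$ scalar rounds, with every node broadcasting one packet per round. The total is $O((c+d)\log(Nc))$, which is bounded by (4). ∎
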